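# A NEARLY OPTIMAL RULE FOR RAISING SEPARATE PENALTY PARAMETERS IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a rule for choosing the parameters of an exterior penalty function of degree $p\ge2$, one for each of the $m$ constraints of a convex program. The penalty function is minimized exactly, and parameters are raised until the minimizer violates no constraint by more than $\beta$. Let $W^*$ be the least sum of parameters with which the tolerance $\beta/2$ can be met. The rule has two properties. First, its parameters sum to $O(m+W^*)$. Second, it uses $O(m^{1/(p+1)}\log(2+W^*/m))$ minimizations. The constants depend on $p$ only. The exponent, which is $1/5$ for the quartic penalty, is best possible among all rules that use only local information at the minimizers and keep the parameters bounded in terms of $m$ and $W^*$.

Two examples show that the rule of Best, Bräuninger, Ritter and Robinson has neither property.

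AMS(MOS) Subject Classifications: 90C25, 90C60, 65K05

Key Words: Penalty algorithms, separate penalty parameters, reweighting, lower bounds

## SIGNIFICANCE AND EXPLANATION

A constrained problem can be solved approximately by charging a price for violating each constraint. Low prices give a poor solution, and high prices make the computation difficult. We show that, for convex problems, the prices can be found by trial with a total comparable to what an informed user would need for twice the accuracy. With fourth-power penalties, the number of trials grows roughly as the fifth root of the number of constraints. In general this growth cannot be avoided.

## 1) INTRODUCTION, GENERAL DESCRIPTION OF THE METHOD

This paper is concerned with the automatic choice of separate penalty parameters for a convex program. We describe a rule that keeps the sum of the parameters close to the smallest possible and needs few minimizations (Theorem 1). We also show that its dependence on the number of constraints cannot be improved by rules that use the same kind of information and keep the parameters bounded (Theorem 2).

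The question arises from the two-phase algorithm of Best, Bräuninger, Ritter and Robinson [2]. Its first phase minimizes a quartic penalty function. Where Rosen [10] used a squared penalty with one fixed parameter, [2] gives each constraint its own parameter, initially 1. After each minimization, the parameters of the constraints violated by more than $\beta$ are multiplied by 10. The second phase is attempted once no such constraint remains. We call this the *tenfold rule*. A similar device appears in Powell [9].

It is observed in [2] that needlessly large parameters make the minimizations expensive, but the size of the parameters produced is not estimated. We therefore ask whether a rule of this kind can come within a constant factor of the best choice, and how many minimizations this requires.

The tenfold rule can do badly in both respects. In Section 6 it takes $m+1$ minimizations on a problem for which parameters of constant size suffice. On a second problem it produces a parameter that exceeds an adequate *common* parameter by a factor exponential in $m$.

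The rule proposed here also only raises parameters. It works in *sweeps*. Within a sweep, a parameter is raised whenever the violation of its constraint exceeds a threshold. The threshold starts below the desired tolerance and **rises linearly**, so that the rule becomes more lenient as it proceeds. If a sweep fails to reach its tolerance, the same amount is added to all parameters. An optional constant $\kappa$ lets the user accept larger parameters in return for fewer minimizations.

Complexity bounds for penalty and multiplier methods usually concern a single parameter; see e.g. [3]. Dolgopolik [5] studies the convergence of adaptive updates of separate parameters for exact penalty functions. We know of no earlier comparison of such updates with the best vector of parameters.

The closest work concerns reweighted least squares, which goes back to Lawson [7]. Christiano, Kelner, Mądry, Spielman and Teng [4] approximate a maximum flow with about $m^{1/3}$ weighted least squares problems. Ene and Vladu [6] obtain this exponent for Chebyshev approximation by raising only the weights of large residuals. Lemma 2 below extends the energy increase argument of these papers. The idea of discarding iterates with large violations and averaging the others is also theirs. Adil, Bullins, Jambulapati and Sidford [1] obtain related exponents, and lower bounds, for subproblems with $p$-th powers whose centre may be moved.

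The guarantees in [4] and [6] allow an average of the iterates as output. That does not suffice here, because [2] derives its multipliers and working set from an actual minimizer of the penalty function. With the rising threshold, the average occurs only in the proof, and the *last* minimizer meets the tolerance. To our knowledge this is new even for least squares. Our result also allows an arbitrary convex objective and arbitrary convex constraints. The use of a moving comparison point in the proof follows the last-iterate analysis of subgradient methods [11].

Nonconvex problems, inexact minimization, and methods that shift the constraints are not treated.

For a vector $u$ we write $u'$ for its transpose. If $u\ge0$, then $|u|$ denotes the sum of its components.

## 2) FORMULATION OF THE PROBLEM

We consider the problem

$$\text{PR:}\qquad \min\{f(x)\mid h_i(x)\le0,\ i=1,\dots,m;\ x\in S\},$$

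where $S\subset E^n$ represents the constraints that are kept explicit, such as linear equations. Fix $p\ge2$ and $\beta>0$. For $\mu\in E^m$, $\mu\ge0$, set

$$P(x;\mu)=f(x)+\sum_{i=1}^m\mu_i\,(h_i(x)_+)^p,\qquad w(x)=\max_i h_i(x)_+,$$

$$V(\mu)=\inf_{x\in S}P(x;\mu),\qquad G(y,\mu)=P(y;\mu)-V(\mu).$$

Thus $G(y,\mu)\ge0$ for $y\in S$. The penalty of [2] has $p=4$, and that of [10] has $p=2$.

We assume a procedure $\Psi$ that returns a minimizer $\Psi(\mu)$ of $P(\cdot;\mu)$ on $S$. If there are several, it may return any of them. The task is to find $\mu$ with $w(\Psi(\mu))\le\beta$.

We measure the parameters by their sum $|\mu|$, which controls the curvature added to $f$. For instance, let $p=4$ and let the gradients and Hessians of the $h_i$ have norm at most 1. Then the Hessian of the penalty term has norm at most $4\beta^2(3+\beta)|\mu|$ wherever $w\le\beta$.

Our standard of comparison is

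$$W^*=\inf\{\,|\mu|\ \mid\ \mu\ge0,\ \text{some minimizer } y \text{ of } P(\cdot;\mu)\text{ on } S \text{ has } w(y)\le\beta/2\,\}.$$

Multipliers are taken to be nonnegative, which is opposite to the convention of [2].

## 3) THE ALGORITHM

The following assumption is in force for the rest of the paper.

**Assumption 1.**

i) The functions $f,h_1,\dots,h_m$ are finite and convex on $E^n$, and $S$ is closed and convex.

ii) The function $f$ is bounded below on $S$, and $\max\{f(x),w(x)\}\to\infty$ as $\|x\|\to\infty$, $x\in S$.

iii) Some $y\in S$ has $w(y)<\beta/2$.

The first two parts ensure that $\Psi(\mu)$ exists when all $\mu_i>0$. The last part holds whenever PR is feasible.

By Slater's condition, the problem $\min\{f(x)\mid h_i(x)\le\beta/2 \text{ for all } i,\ x\in S\}$ has a Kuhn-Tucker point $(\hat x,\hat u)$. The point $\hat x$ minimizes $P(\cdot;\mu)$ for $\mu=\hat u/(p(\beta/2)^{p-1})$. Hence

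$$W^*\le\frac{|\hat u|}{p(\beta/2)^{p-1}}<\infty.\tag{1}$$

Given $\mu$, the point $x=\Psi(\mu)$ and a threshold $\theta>0$, we use the update

$$\mu_i^+=\mu_i\,\bigl(\max\{1,\ h_i(x)/\theta\}\bigr)^{p-1},\qquad i=1,\dots,m.\tag{2}$$

A raised parameter is thus the one that would produce the current multiplier estimate $p\mu_ih_i(x)^{p-1}$ at violation $\theta$.

Set $\Lambda=32^{2p}(3p+1)^{3p+1}$. The algorithm is as follows.

**Step 0:** Choose $\kappa\in[1,m]$, the basic choice being $\kappa=1$. Set $\mu_1=\dots=\mu_m=1$ and $\nu=m/\kappa$. Go to Step 1.

**Step 1:** Add $\kappa\nu/m$ to every $\mu_i$, and then replace $\nu$ by $2\nu$. Compute $x=\Psi(\mu)$ and go to Step 2.

**Step 2:** If $w(x)\le\beta$, stop. Otherwise let $j\ge0$ be the integer with $2^j\beta<w(x)\le2^{j+1}\beta$. Set

$$B=2^j\beta,\qquad R=\left\lceil\left(64\Lambda\,2^{-j}m/\kappa\right)^{1/(p+1)}\right\rceil,\qquad t=1,$$

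and go to Step 3.

**Step 3:** If $w(x)\le B$, go to Step 2. Otherwise go to Step 1 if $t=R$, and to Step 4 if $t<R$.

**Step 4:** Compute $\mu^+$ from (2) with

$$\theta=B\left(\frac23+\frac{t}{4R}\right).$$

Add $|\mu^+|-|\mu|$ to $\nu$. Replace $\mu$ by $\mu^+$ and $t$ by $t+1$. Compute $x=\Psi(\mu)$ and go to Step 3.

A *sweep* of index $j$ is an uninterrupted run of Steps 3 and 4. It *fails* if it leads to Step 1. A *stage* consists of one execution of Step 1 and the sweeps that follow it. Within a stage the indices of the sweeps strictly decrease.

After every step we have $|\mu|\le\kappa\nu$, with equality if $\kappa=1$. For $p=4$, the final $x$ and $\mu$ are the data needed to enter Step 3 of the algorithm in [2].

## 4) CONVERGENCE

Three lemmas precede the main result. The first describes a single minimizer, the second a single update, and the third a sweep.

**Lemma 1**

Let $x$ minimize $P(\cdot;\mu)$ on $S$, and set $u_i=p\mu_i(h_i(x)_+)^{p-1}$. Then $x$ minimizes $f+u'h$ on $S$.

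*Proof:* For $z\in S$ and $0\le s\le1$, convexity gives

$$V(\mu)\le(1-s)f(x)+sf(z)+\sum_i\mu_i\bigl(((1-s)h_i(x)+sh_i(z))_+\bigr)^p,$$

with equality at $s=0$. The derivative of the right side at $s=0$ is therefore nonnegative. This derivative is $f(z)-f(x)+u'(h(z)-h(x))$. ∎

**Lemma 2**

Let $x=\Psi(\mu)$, let $\mu^+$ be given by (2), and set

$$\gamma=\sum_i\mu_i\bigl((h_i(x)-\theta)_+\bigr)^p.$$

Then for every $y\in S$,

$$G(y,\mu^+)\le G(y,\mu)-\gamma-\bigl(\theta^p-w(y)^p\bigr)\bigl(|\mu^+|-|\mu|\bigr).$$

*Proof:* Let $u$ be as in Lemma 1, and put $s_i=\min\{h_i(x)_+,\theta\}$. By (2), $u_i=p\mu_i^+s_i^{p-1}$. Hence

$$\mu_i^+(s_+)^p\ge\mu_i^+s_i^p+u_i(s-s_i)\quad\text{for all real } s.$$

Together with Lemma 1 this gives

$$V(\mu^+)\ge f(x)+\sum_i\bigl[\mu_i^+s_i^p+u_i(h_i(x)-s_i)\bigr].$$

If $h_i(x)\le\theta$, the bracket equals $\mu_i(h_i(x)_+)^p$. If $h=h_i(x)>\theta$, it equals

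$$\mu_ih^p+(\mu_i^+-\mu_i)\theta^p+\mu_i\bigl[(p-1)h^p-p\theta h^{p-1}+\theta^p\bigr].$$

Since $p\ge2$,

$$(p-1)h^p-p\theta h^{p-1}+\theta^p=p(p-1)\int_\theta^h(s-\theta)s^{p-2}\,ds\ge(h-\theta)^p.$$

Thus $V(\mu^+)\ge V(\mu)+\theta^p(|\mu^+|-|\mu|)+\gamma$. On the other hand, $P(y;\mu^+)\le P(y;\mu)+w(y)^p(|\mu^+|-|\mu|)$. Subtraction proves the lemma. ∎

**Lemma 3**

Let $B>0$, let $R\ge1$ be an integer, and let $\mu_i^1\ge\epsilon>0$ for all $i$. For $t=1,\dots,R$, let $x^t=\Psi(\mu^t)$, and obtain $\mu^{t+1}$ from (2) with threshold $\theta_t=B(2/3+t/(4R))$. Suppose that some $y\in S$ satisfies

$$w(y)\le B/2,\qquad G(y,\mu^1)\le\epsilon B^pR^{p+1}/\Lambda.$$

Then $w(x^R)\le B$.

*Proof:* After dividing $h$ by $B$, $\mu$ by $\epsilon$, and $f$ by $\epsilon B^p$, we may assume that $B=\epsilon=1$. Set $q=3p+1$ and $\tau=1/(4R)$. For $t=1,\dots,R$ define

$$\alpha_t=\frac{q}{R+2q-t},\qquad\delta_t=\frac{\tau}{4\alpha_t},\qquad\eta_t=\frac{(\delta_t^2/4)^p}{\alpha_t^{p+1}}=\left(\frac\tau8\right)^{2p}\alpha_t^{-q}.$$

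Then $\alpha_t\le1/2$, the $\delta_t$ decrease, $\delta_1\le1/8$, and $\eta_1\ge R^{p+1}/\Lambda$. By Bernoulli's inequality,

$$\eta_{t+1}=\left(1-\frac1{R+2q-t}\right)^q\eta_t\ge(1-\alpha_t)\eta_t\qquad(t<R).$$

We construct points $y^1,\dots,y^R\in S$ such that

$$G(y^t,\mu^t)\le\eta_t,\tag{3}$$

$$h_i(y^t)+\delta_t(\mu_i^t)^{-1/p}\le\theta_t-\tau\quad\text{for all } i.\tag{4}$$

The point $y^1=y$ has both properties, since $1/2+1/8<2/3$. Suppose that $y^t$ has been constructed and $t<R$. Let $\gamma_t$ denote the quantity $\gamma$ of Lemma 2 for the $t$-th update.

Assume first that $\gamma_t\ge\alpha_t\eta_t$, and take $y^{t+1}=y^t$. Then (4) persists, because its left side does not increase and its right side increases. Since $w(y^t)\le\theta_t$, Lemma 2 gives

$$G(y^{t+1},\mu^{t+1})\le\eta_t-\gamma_t\le\eta_{t+1}.$$

Now assume that $\gamma_t<\alpha_t\eta_t$, and take

$$y^{t+1}=(1-\alpha_t)y^t+\alpha_tx^t.$$

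Fix $i$, omit the subscript $t$ from $\alpha,\delta,\eta,\theta$, and put

$$a=(\mu_i^t)^{-1/p},\qquad a^+=(\mu_i^{t+1})^{-1/p},\qquad e=(h_i(x^t)-\theta)_+.$$

We have $a^+\le a\le1$ and $(1-\alpha)\tau\ge\tau/2=2\alpha\delta$. By convexity and (4),

$$h_i(y^{t+1})\le(1-\alpha)(\theta-\tau-\delta a)+\alpha(\theta+e)\le\theta-\delta a+\alpha(e-\delta).\tag{5}$$

We claim that $\alpha(e-\delta)\le\delta(a-a^+)$. This is clear if $e\le\delta$. If $e>\delta$, then $h_i(x^t)/\theta\ge1+\delta$, because $\theta\le1$. Hence (2) gives

$$a^+\le a(1+\delta)^{-(p-1)/p}\le a(1+\delta)^{-1/2}\le a(1-\delta/4).$$

Moreover, $\mu_i^te^p\le\gamma_t<\alpha\eta$, so that

$$\alpha e\le\alpha a(\alpha\eta)^{1/p}=a\delta^2/4\le\delta(a-a^+).$$

This proves the claim. By (5),

$$h_i(y^{t+1})+\delta_ta^+\le\theta_t=\theta_{t+1}-\tau,$$

which implies (4) for $t+1$. In particular $w(y^{t+1})\le\theta_t$. Lemma 2, convexity, and $G(x^t,\mu^t)=0$ now give

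$$G(y^{t+1},\mu^{t+1})\le G(y^{t+1},\mu^t)\le(1-\alpha_t)\eta_t\le\eta_{t+1}.$$

This completes the construction.

Finally, apply Lemma 2 to $y^R$ and the $R$-th update. Since $G\ge0$, $\alpha_R=1/2$ and $\tau\le1/4$, we obtain

$$\gamma_R\le\eta_R=2(\tau^2/8)^p<12^{-p}.$$

All $\mu_i^R$ are at least 1. Therefore $h_i(x^R)\le\theta_R+1/12=1$ for every $i$. ∎

We can now bound the parameters and the number of minimizations.

**Theorem 1**

Let Assumption 1 hold, and suppose that either

i) $\kappa=1$ and $A=W^*$, or

ii) $1\le\kappa\le m$, PR has a Kuhn-Tucker point $(\bar x,\bar u)$, and $A=|\bar u|/(p(\beta/2)^{p-1})$.

Then the algorithm stops at a point $x=\Psi(\mu)$ with $w(x)\le\beta$ and

$$|\mu|\le12m+1320\,p\,\kappa A.$$

It uses the procedure $\Psi$ at most

$$C_p\,(m/\kappa)^{1/(p+1)}\log(2+\kappa A/m)$$

times, where $C_p$ depends only on $p$.

*Proof:* Set $b=\beta/2$. In case (i) it suffices to prove the bounds with $A=|\mu^*|$, where $\mu^*$ is any vector admitted in the definition of $W^*$. Let $y$ be a corresponding minimizer with $w(y)\le b$, and let $u$ be its multiplier vector from Lemma 1. In case (ii) let $(y,u)=(\bar x,\bar u)$.

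In both cases $y$ minimizes $f+u'h$ on $S$, and we have $u'h(y)\ge0$ and $|u|\le pAb^{p-1}$. Hence

$$f(y)\le f(x)+pAb^{p-1}w(x)\quad\text{for all } x\in S.$$

The penalty term at $y$ is at most $|\mu|b^p=\nu b^p$ in case (i), and it is zero in case (ii). Since $V(\mu)\ge f(x)$ for $x=\Psi(\mu)$, the iterates satisfy

$$G(y,\mu)\le pAb^{p-1}w(x)+\nu b^p.$$

At the start of a sweep of index $j$ we have $B=2^{j+1}b$ and $w(x)\le2^{j+2}b$. Therefore

$$G(y,\mu)/B^p\le2^{-p}\bigl(4pA\,2^{-j}+\nu\,4^{-j}\bigr).\tag{6}$$

We first bound the growth of $\nu$. Every threshold of the sweep satisfies

$$\theta^p-w(y)^p\ge\bigl((2/3)^p-2^{-p}\bigr)B^p\ge2^{-p-1}B^p.$$

Sum the inequality of Lemma 2 over the sweep, and use $G\ge0$ and (6). It follows that the sweep replaces $\nu$ by at most

$$(1+2\cdot4^{-j})\nu+8pA\,2^{-j}.$$

The indices within a stage are distinct, and $\prod_{j\ge0}(1+2\cdot4^{-j})\le3\exp(2/3)<6$. If $\nu_0$ is the value of $\nu$ on entering Step 1, then throughout that stage

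$$\nu\le6(2\nu_0+16pA)=12\nu_0+96pA.\tag{7}$$

Next we show that a stage with $\nu_0\ge A$ is the last one. In such a stage $\nu\le102p\nu_0$ by (7). Since $p2^{-p}\le1/2$, inequality (6) gives

$$G(y,\mu)/B^p\le53\cdot2^{-j}\nu_0$$

at the start of each sweep. All parameters are at least $\epsilon=\kappa\nu_0/m$, and the choice of $R$ ensures that

$$\epsilon R^{p+1}/\Lambda\ge64\cdot2^{-j}\nu_0.$$

By Lemma 3 no sweep of the stage fails. As the indices decrease, the algorithm stops in this stage.

The value of $\nu_0$ is initially $m/\kappa$, and it at least doubles from one stage to the next. There are therefore at most $2+\log_2(1+\kappa A/m)$ stages. A sweep uses $\Psi$ at most $R-1$ times, so a stage uses it at most

$$1+\sum_{j\ge0}\bigl(64\Lambda\,2^{-j}m/\kappa\bigr)^{1/(p+1)}$$

times. This proves the bound on the number of minimizations.

If the last stage is not the first, its predecessor began with $\nu_0<A$. By (7), that stage ended with $\nu\le102pA$. A second application of (7) shows that the final value satisfies

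$$\nu\le12\max\{m/\kappa,\ 102pA\}+96pA\le12m/\kappa+1320pA.$$

Since $|\mu|\le\kappa\nu$, the theorem follows. ∎

As a special case, take $p=2$, $f=0$, $S=E^n$, and let $h_i(x)$ be the absolute value of the $i$-th residual of a linear system of full column rank. If the least possible maximum residual is below $\beta/2$, then $W^*=0$. The algorithm then solves $O(m^{1/3})$ weighted least squares problems, and the solution of the last one has all residuals at most $\beta$ in absolute value.

## 5) OPTIMALITY OF THE RATE

For the lower bound we must specify what a competing method may do.

By a *rule* we mean a procedure that repeatedly selects a vector $\mu\ge0$. After each selection it is told the minimizer of $P(\cdot;\mu)$, together with the values and all derivatives of $f,h_1,\dots,h_m$ at that point. It has no other access to these functions. It may use all earlier answers, lower parameters as well as raise them, and make random choices.

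The proof below hides a chain of constraints among many identical ones, in the tradition of [8].

**Theorem 2**

Let $\beta=1$ and $\bar W>0$. Consider the feasible problems with $m$ constraints, $S=E^n$ and infinitely differentiable data that satisfy Assumption 1. Among these take either

i) the class with $W^*\le m$, and set $N=m$; or

ii) the class having a Kuhn-Tucker multiplier with $|\bar u|\le U$, where $0<U\le\bar W$, and set $N=mU/\bar W$.

Let $T=\lfloor N^{1/(p+1)}/600\rfloor$. Suppose that a rule keeps $|\mu|\le\bar W$ on the chosen class. Then the class contains a problem on which, with probability at least $1/2$, the first $T$ minimizers and all their convex combinations have $w>1$.

*Proof:* We may assume that $T\ge1$. Set $k=4T$ and $H=4k+1$. Then $32H\le544T$, and so

$$32^pH^{p+1}\le N/2,\qquad k\le m/2.\tag{8}$$

Define

$$\phi(s)=\sqrt{1+s^2},\qquad\Phi(x)=\sum_{j=1}^k\phi(x_j),\qquad D=k\phi(H)\le H^2.$$

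Let $\psi$ be an infinitely differentiable convex function with $\psi(s)=0$ for $s\le1$ and $\psi(s)=s-2$ for $s\ge3$. Its derivative lies between 0 and 1.

In case (i) the variables are $(x,z)\in E^{k+1}$, and we set

$$f=\Phi(x)+64(D+\bar W)z^2,\qquad g=\frac{(z-1)^2}4+\frac{\Phi(x)-D}{8D}.$$

In case (ii) the variables are $x\in E^k$, and we set

$$f=(U/D)\,\Phi(x),\qquad g=-1.$$

Choose distinct labels $\pi(1),\dots,\pi(k)\in\{1,\dots,m\}$ uniformly at random. With the constant $x_0=H$, define

$$h_{\pi(j)}=g+\psi(x_{j-1}-x_j),\qquad j=1,\dots,k,$$

and set $h_i=g$ for all other $i$. We call the term $\psi(x_{j-1}-x_j)$ the $j$-th *link*. Since $f$ is strictly convex and coercive, every penalty function has a unique minimizer.

We first check that these problems belong to the stated classes. Let $\tilde x=(H,\dots,H)$. In case (i) the point $(\tilde x,1)$ is feasible. At $(\tilde x,0)$ we have $f=D$ and $h_i=1/4$ for all $i$. As $f\ge0$, the multiplier in (1) satisfies $0\le D-|\hat u|/4$. Thus $W^*\le2^pH^2\le m$. In case (ii) we have $f(\tilde x)=U$ and $h_i(\tilde x)=-1$ for all $i$. Hence PR has a multiplier, and $0\le U-|\bar u|$.

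In both cases $g\ge-1$. A point with $w\le1$ therefore has $x_{j-1}-x_j\le4$ for every $j$, and consequently

$$w\le1\quad\text{implies}\quad x_k\ge1.\tag{9}$$

Fix $\mu$ with $|\mu|\le\bar W$. Call a label $i$ *light* if $\mu_i\le4|\mu|/m$. Fewer than $m/4$ labels are not light. We claim that if $\pi(j)$ is light, then the answer to the selection $\mu$ is determined by $\mu$ and $\pi(1),\dots,\pi(j)$, and the minimizer has $x_k<1$.

To prove the claim, delete the links $j+1,\dots,k$ and consider the minimizer of the resulting penalty function. It has $x_l=0$ for $l>j$. It also has $x\in[0,H]^k$, because projection onto this box increases no link and strictly decreases $\Phi$ at any point outside the box. If $\mu=0$, then $x_j=0$. Otherwise let $u$ be the multiplier vector of Lemma 1 for this minimizer.

In case (i), comparison with $(\tilde x,0)$ shows that $-1/8\le z\le1/8$, and hence $1/16\le g\le1$. It follows that

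$$|u|\ge p\,16^{1-p}|\mu|,\qquad u_{\pi(j)}\le4pH^{p-1}|\mu|/m.$$

Stationarity with respect to $x_j$ gives $(1+|u|/(8D))\,\phi'(x_j)\le u_{\pi(j)}$.

In case (ii), stationarity gives

$$(U/D)\,\phi'(x_j)\le u_{\pi(j)}\le4pH^{p-1}\bar W/m.$$

In either case, by (8),

$$\phi'(x_j)\le32^pH^{p+1}/N\le1/2<\phi'(1).$$

Thus $x_j<1$, and the deleted links vanish in a neighbourhood of the point. By convexity the point also minimizes the full penalty function. All values and derivatives there are those of the problem with the links deleted. This proves the claim.

We now reveal the labels gradually. After each selection of $\mu$, reveal further labels, in order, until a newly revealed label is light or all $k$ labels are known. By the claim, until all labels are known the answers depend only on the revealed labels and the rule's own random choices. The next label is therefore uniformly distributed on the unused labels. By (8), it is light with conditional probability at least $1/2$.

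The expected number of labels revealed in $T$ selections is thus at most $2T=k/2$. With probability at least $1/2$, fewer than $k$ are revealed. In that event the first $T$ minimizers and their convex combinations have $x_k<1$, and so have $w>1$ by (9). Averaging over $\pi$ yields a fixed problem with the asserted property. ∎

The number $\bar W$ in part (i) is arbitrary. Hence any rule whose parameters obey a bound depending only on $m$ and an upper bound for $W^*$ needs order $m^{1/(p+1)}$ minimizations on the class $W^*\le m$. Theorem 1 attains this order with $|\mu|=O(m)$.

Part (ii), with $U=m/\kappa$ and $\bar W$ a suitable multiple of $m$, shows in the same way that the factor $(m/\kappa)^{1/(p+1)}$ is optimal for every $\kappa$. We have not determined the best dependence on $A$ when $\kappa A/m$ is large. There our upper and lower bounds differ by the logarithmic factor.

## 6) RESULTS FOR TWO TEST PROBLEMS

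We compare the tenfold rule with the algorithm of Section 3 on two families that can be analysed exactly. In both, $p=4$, $\beta=\kappa=1$, $S$ is the whole space, and Assumption 1 holds.

**Problem 1.** Let $\chi$ be a smooth convex function that vanishes exactly on $[3/4,\infty)$ and satisfies $-1/4\le\chi'\le0$. With $x_0=0$, set

$$f(x)=2\sum_{i=1}^m(x_i-2)^2,\qquad h_i(x)=x_i+\chi(x_{i-1}),\quad i=1,\dots,m.$$

At the minimizer of the penalty function put $v_i=\mu_i(h_i(x)_+)^3$ and $v_{m+1}=0$. Stationarity gives

$$2-x_i\le v_i\le2-x_i+v_{i+1}/4,\tag{10}$$

with equality on the left if $x_i\ge3/4$.

Suppose that all $\mu_i\le32$. If $x_{i-1}\ge0$, then $\chi(x_{i-1})\le3/16$, and $x_i<0$ would give $v_i<2$, contrary to (10). Hence all $x_i\ge0$, and backward induction in (10) gives $v_i\le8/3$. In particular, the choice $\mu_i=32$ for all $i$ gives $w<1/2$. Thus $W^*\le32m$, and our algorithm needs $O(m^{1/5})$ minimizations.

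Now let $\mu_i=10$ for $i<k$ and $\mu_i=1$ for $i\ge k$.

- For $i<k$ we have $x_i\le h_i\le(4/15)^{1/3}<2/3$.
- Since $\chi(x_{k-1})>0$, (10) gives $h_k^3+h_k>2$. Hence $h_k>1$ and $x_k>13/16$.
- For $i=k+1,\dots,m$ in turn we have $h_i=x_i$. Then (10) gives first $x_i\ge1$ and then $x_i=1$.

The tenfold rule therefore raises exactly one parameter at a time, and it uses $m+1$ minimizations.

**Problem 2.** Let $k=m-1\ge2$ and $H=10^{k/4}$, and let $\Phi$ be as in Section 5. With $x_0=H$, set

$$f(x)=100H^3\Phi(x),\qquad h_i(x)=x_{i-1}-x_i\quad(i\le k),\qquad h_m(x)=2(1-x_k/H).$$

The last constraint is redundant. The solution is $\bar x=(H,\dots,H)$. It has the multipliers $\bar u_i=100H^3\phi'(H)(k-i+1)$ for $i\le k$ and $\bar u_m=0$, so that $|\bar u|\le100k^2H^3$. By Theorem 1(ii), our algorithm ends with $|\mu|=O(m^210^{3m/4})$.

A common parameter $c=|\bar u|$ would also be adequate, because its minimizer satisfies

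$$c\,w(x)^4\le f(\bar x)-f(x)\le|\bar u|\,w(x).$$

As in Section 5, every minimizer of the penalty function lies in $[0,H]^k$. If $i\le k$, $\mu_i=1$ and $\mu_m\le H^4$, then stationarity gives

$$100H^3\phi'(x_i)\le4H^3+64\mu_m/H\le68H^3,$$

and hence $x_i<1$.

It follows by induction that, at the $t$-th minimization of the tenfold rule with $t\le k$, we have $\mu_m=10^{t-1}$ and $\mu_i=1$ for $t\le i\le k$. Indeed, these values imply $0\le x_i<1$ for $t\le i\le k$. Hence $h_i<1$ for $t<i\le k$, while $h_m>1$. The parameter of the redundant constraint therefore reaches at least $10^{m-1}$.

| Problem | Quantity | Tenfold rule | Algorithm of Section 3 |
|---|---|---|---|
| 1 | Number of minimizations | $m+1$ | $O(m^{1/5})$ |
| 2 | Final sum of parameters | at least $10^{m-1}$ | $O(m^2\,10^{3m/4})$ |

Table 1. RESULTS FOR THE TEST PROBLEMS

These comparisons are asymptotic. The constant $\Lambda$ was chosen to keep the proof short and is very large. We have made no numerical experiments.
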